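# A RETROSPECTIVE TRUST REGION METHOD WITH QUADRATIC CONVERGENCE FOR DEGENERATE ANALYTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A trust region algorithm is proposed that keeps the quadratic rate of Newton's method when the Hessian at the solution is singular. It follows a regularization path and uses a retrospective ratio to select a fractional power model of that path. For every real analytic objective function and every noncritical starting point with a bounded level set, the iterates converge Q-quadratically to a second-order critical point. No rank condition, error bound or growth condition is assumed, and the critical points need not be isolated. After finitely many iterations, each iteration needs one Hessian and a bounded number of gradients. The bound depends only on two exponents of the path. Accuracy $\varepsilon$ therefore costs $O(\log\log(1/\varepsilon))$ evaluations, with constants depending on the problem. The results are asymptotic and assume exact arithmetic. We also give a version for constrained problems that needs no constraint qualification, and we show that the Łojasiewicz inequality alone does not allow any deterministic method to guarantee such a rate.

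**Key words:** *unconstrained optimization, trust region method, retrospective ratio, singular Hessian, quadratic convergence, Puiseux series.*

**Mathematics Subject Classification:** *65K05, 90C30, 90C26, 32B20.*

## 1 Introduction

This paper concerns the unconstrained minimization problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where only the values, gradients and Hessians of $f$ are available. A point $x^*$ is *second-order critical* if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive semidefinite.

A trust-region method minimizes a quadratic model of $f$ in a ball, tests the resulting point, and adjusts the radius of the ball [5]. Both decisions have been refined in many ways; see [20] for a recent analysis of radius updates. The retrospective method of Bastin et al. [1] judges the newest model by how well it reproduces an earlier point. The filter method of Gould, Sainvitu and Toint [12] allows $f$ to increase below a ceiling $f_{sup}$. Chen, Sun, de Sampaio and Yuan [3] combined the two ideas and proved first-order global convergence. Their aim was greater efficiency from past information and relaxed acceptance, with narrow curved valleys as a motivating case.

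Such refinements cannot restore fast convergence when the Hessian at the solution is singular. For $f(x)=x^4$, every trust-region step with the exact Hessian satisfies $|x+s|\ge\frac23|x|$. Convergence is then at best linear, whatever the radius update and the acceptance rule.

There is a large literature on this difficulty. Regularized Newton methods converge quadratically under a local error bound [16]. This bound requires the minimizers to form a manifold with a nondegenerate Hessian in the normal directions [19]. Under a general Łojasiewicz inequality, the known rates for cubic regularization are only sublinear [24]. Faster rates are available for special singularities: see [13] for simple singularities, [10] for tensor methods with rank deficiency one, and [6] for a nearly linear rate under fourth-order growth. Taylor methods of sufficiently high order are superlinear on uniformly convex functions [7], but they need higher derivatives and must solve a polynomial optimization problem at each step. Deflation restores local quadratic convergence for polynomial systems [14, 15], at the price of higher derivatives, enlarged systems and rank decisions.

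In this paper we show that, for analytic functions, neither special structure nor higher derivatives are needed. Our main result (Theorem 3.7) contains the following statement.

> *Let $f$ be real analytic, let $\nabla f(x_0)\ne0$, and let $\{x: f(x)\le f(x_0)\}$ be bounded. In exact arithmetic, Algorithm 2.2 converges Q-quadratically to a second-order critical point. Every sufficiently late iteration uses one function value, one Hessian and a bounded number of gradients, and all its linear systems have the same $n\times n$ matrix.*

The algorithm is deterministic and is given no information about the singularity. To our knowledge, no method using only second derivatives and matrix computations of order $n$ was previously proved to converge superlinearly on this whole class.

The closest earlier work is the power series endgame of Morgan, Sommese and Wampler [18]. It estimates a singular end point of a homotopy path by interpolating samples in a fractional power of the parameter. Choosing that power by checking the fit at a further sample also comes from this literature [22, Chapter 10]. In optimization, extrapolation along a path goes back to Fiacco and McCormick [11]. Fractional reparametrizations of central paths appear in [23] for linear complementarity problems and in [2] for semidefinite optimization. Our use of Sard's theorem follows [4].

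We add three things to these ideas. The first is a step of bounded cost that moves from parameter $\mu$ to parameter $\mu^2$ and lands inside the shrinking region where Newton's method works, so that it can be repeated. The second is a proof that, for small $\mu$, a retrospective test detects every inadequate model of the path. The third is a globalization that works from every noncritical starting point with a bounded level set.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 treats constraints and shows that the Łojasiewicz inequality cannot replace our assumption. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $g=\nabla f$. For positive quantities, $u\asymp v$ means $u=O(v)$ and $v=O(u)$.

## 2 The New Algorithm

### 2.1 The trust-region correction

For a *center* $a\in\mathbb R^n$ and a parameter $\mu\ge0$, define

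$$\varphi_a(x,\mu)=f(x)+\frac\mu2\|x-a\|^2. \tag{2.1}$$

We omit the subscript when the center is clear. Let $G(x,\mu)$ and $H(x,\mu)$ be the gradient and Hessian of $\varphi$ with respect to $x$, and let $\lambda(x,\mu)$ be the least eigenvalue of $H(x,\mu)$. Iteration $k\ge1$ uses

$$\mu_k=2^{-2^k},\qquad\text{so that }\ \mu_{k+1}=\mu_k^2.$$

**Definition 2.1.** A point $x$ is *regular* at iteration $k$ if

$$\lambda(x,\mu_k)>0\quad\text{and}\quad\|G(x,\mu_k)\|\le\big(\mu_k\min\{1,\lambda(x,\mu_k)\}\big)^3. \tag{2.2}$$

To look for a regular point, we apply to $\varphi(\cdot,\mu_k)$ the basic trust-region algorithm (BTR), with exact Hessians and exact subproblem solutions. We stop when (2.2) holds or when

$$\|G(x,\mu_k)\|+|\lambda(x,\mu_k)|\le\mu_k^{\,k}. \tag{2.3}$$

The second test suggests that the center is unsuitable.

We need only the following property of BTR [17, Section 4]. On a twice continuously differentiable function with a compact initial level set, its function values do not increase, and it either stops at a second-order critical point or has such a point as a limit point.

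### 2.2 The curve model and the retrospective ratio

Let $x_k$ be regular, and put

$$H_k=H(x_k,\mu_k),\qquad\lambda_k=\lambda(x_k,\mu_k),\qquad\delta_k=\mu_k\min\{1,\lambda_k\}.$$

For an integer $m\ge1$, we sample the path $G=0$ at the parameters

$$\nu_i=\mu_k-\frac im\,\delta_k^3,\qquad i=0,1,\dots,m.$$

The sample $y_i$ is the result of $3m+6$ steps of the chord iteration

$$y\leftarrow y-H_k^{-1}G(y,\nu_i), \tag{2.4}$$

started at $x_k$. Each step costs one gradient.

For an integer $r\ge1$, set $u_i=(\nu_i/\mu_k)^{1/r}$, so that $u_0=1$. The *curve model* is the vector polynomial $p$ of degree at most $m-1$ with

$$p(u_i)=y_i,\qquad i=1,\dots,m.$$

Its prediction for the parameter $\mu_{k+1}$ is the trial point

$$z_k(m,r)=p(\mu_k^{1/r}). \tag{2.5}$$

The earliest sample $y_0$ has not been used in $p$. We judge the model by looking back at this sample, through the *retrospective ratio*

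$$\widetilde\rho_k(m,r)=\frac{\|y_0-p(1)\|}{\prod_{i=1}^m(1-u_i)}. \tag{2.6}$$

By Newton's interpolation formula, this is the norm of the $m$-th divided difference of $y_0,\dots,y_m$ at $u_0,\dots,u_m$. Unlike the ratios in [1, 3], it indicates a good model when it is small.

### 2.3 New algorithm

Let $A$ be the closed unit ball centered at $x_0$. Fix a sequence $a_1=x_0,a_2,a_3,\dots$ that is dense in $A$ and in which every term recurs infinitely often. A point $a\in A$ is *admissible* if $g(a)\ne0$.

**Algorithm 2.2.**

Step 0: ***Initialization.*** Given $x_0$ with $g(x_0)\ne0$, set $a=a_1$, $f_{sup}=\varphi_a(x_0,\mu_1)$, $x_0^+=x_0$ and $k=1$.

Step 1: ***Trust-region correction.*** Apply BTR to $\varphi_a(\cdot,\mu_k)$ from $x_{k-1}^+$. Let $x_k$ be its first iterate, the starting point included, that satisfies (2.2) or (2.3). Set $x_k^+=x_k$. If $x_k$ is not regular, go to Step 4.

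Step 2: ***Retrospective model selection.*** For $m=1,2,4,\dots$ with $m\le k$, compute the samples and then examine $r=1,\dots,m$. Stop at the first pair with

$$\widetilde\rho_k(m,r)\le\delta_k^7, \tag{2.7}$$

and set $z_k=z_k(m,r)$. If there is no such pair, go to Step 5.

Step 3: ***Acceptance of the trial point.*** If $\varphi_a(z_k,\mu_{k+1})\le f_{sup}$, set $x_k^+=z_k$. Go to Step 5.

Step 4: ***Change of center.*** Let $a'$ be the next admissible term of $\{a_j\}$. If $\varphi_{a'}(x_k,\mu_{k+1})\le f_{sup}$, advance to that term and set $a=a'$.

Step 5: Increase $k$ by one and return to Step 1.

**Remark 2.3.** The rule $\mu_{k+1}=\mu_k^2$ alone says nothing about efficiency, since Step 1 could become more and more expensive. The analysis shows that Step 1 eventually takes no trust-region step at all, while the cost of Step 2 stays bounded.

**Remark 2.4.** Of the filter mechanism in [3, 12], only the ceiling $f_{sup}$ is kept. For (2.1) it equals $f(x_0)$.

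## 3 Convergence Analysis

We make the following assumptions.

**A1** The function $f$ is twice continuously differentiable, and $\nabla^2f$ is locally Lipschitz continuous.

**A2** We have $g(x_0)\ne0$, and the level set $\{x:f(x)\le f(x_0)\}$ is bounded.

**A3** The restriction of $f$ to every closed ball has a subanalytic graph.

Every real analytic function satisfies A1 and A3. Every semialgebraic function satisfies A3.

We call a set *tame* if it is globally subanalytic, and a map tame if its graph is tame. Semialgebraic sets and bounded subanalytic sets are tame. We use three standard facts [8, 9].

**T1** A set defined from tame sets by Boolean operations and quantifiers over real variables is tame. In particular, derivatives and partial minima of tame functions are tame.

**T2** A tame set is a finite union of connected $C^1$ manifolds. Thus a tame subset of $\mathbb R$ is a finite union of points and intervals, and a tame set of positive measure has an interior point. The fibers of a tame set have a uniformly bounded number of connected components.

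**T3** A bounded tame function on $(0,\bar\mu)$ is given, for small $\mu>0$, by a convergent Puiseux series $\sum_{j\ge0}c_j\mu^{j/q}$, where $q$ is a positive integer.

By A2, the set $\Omega=\{x:\varphi(x,0)\le f_{sup}\}$ is compact. Let $K$ be a closed ball whose interior contains all points within distance one of $\Omega$. Apart from the smoothness of $\varphi$ and the compactness of $\Omega$, the lemmas below use only the following properties.

**P1** The function $\varphi_a(x,\mu)$ is nondecreasing in $\mu$, and $\varphi_a(x,0)$ does not depend on $a$. On $K\times[0,1]$, the maps $\varphi$, $G$ and $H$ have a common Lipschitz constant $L$ for the distance $\|x-x'\|+|\mu-\mu'|$, uniformly in $a\in A$.

**P2** For every admissible $a$ there is $\theta>0$ such that $\partial_\mu\varphi_a(x,\mu)\ge\theta$ whenever $x\in K$, $\mu\in[0,1]$ and $\|G(x,0)\|\le\theta$. All points near $x_0$ are admissible.

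**P3** The maps $\varphi$, $G$ and $H$ are tame in $(x,\mu,a)\in K\times[0,1]\times A$. For each $\mu>0$ we have $G(x,\mu)=\kappa_\mu(\Psi_\mu(x)-a)$, where the number $\kappa_\mu>0$ and the $C^1$ map $\Psi_\mu$ do not depend on $a$.

Property P1 follows from A1. Property P2 holds because $\partial_\mu\varphi=\frac12\|x-a\|^2$ and $\|g\|$ is bounded away from zero near an admissible point. Property P3 follows from A3 and T1, with $\kappa_\mu=\mu$ and $\Psi_\mu(x)=x+g(x)/\mu$.

We write
$$\mathcal R=\{k : x_k\text{ is regular at iteration }k\}$$
for the set of *regular iterations*. The first lemma gives global convergence and does not need A3.

**Lemma 3.1.** *Let A1 and A2 hold. Every iteration of Algorithm 2.2 is finite. For all $k\ge1$, we have $\varphi(x_k,\mu_k)\le f_{sup}$, $x_k\in\Omega$ and*

$$\|G(x_k,0)\|\le(1+L)\mu_k,\qquad\lambda(x_k,0)\ge-(1+L)\mu_k. \tag{3.1}$$

*Proof.* Suppose that $\varphi(x_{k-1}^+,\mu_k)\le f_{sup}$, as is true for $k=1$. Then the initial level set in Step 1 is a closed subset of $\Omega$. If BTR were not interrupted, it would reach or accumulate at a point $\bar x$ with $G(\bar x,\mu_k)=0$ and $\lambda(\bar x,\mu_k)\ge0$. If this eigenvalue is positive, (2.2) holds near $\bar x$. If it is zero, (2.3) holds near $\bar x$. So Step 1 is finite, $\varphi(x_k,\mu_k)\le f_{sup}$, and $x_k\in\Omega$.

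The other steps are finite; in Step 4 this is because the admissible term $x_0$ recurs. The tests in Steps 3 and 4 and the monotonicity in P1 give $\varphi(x_k^+,\mu_{k+1})\le f_{sup}$ for the next center. This completes the induction.

Either stopping test implies $\|G(x_k,\mu_k)\|\le\mu_k$ and $\lambda(x_k,\mu_k)\ge-\mu_k$. Now (3.1) follows from P1. □

For the rest of this section, A1–A3 are in force. In Lemmas 3.2–3.5 we fix an admissible center $a$ and consider iterations that use it. All constants, and all thresholds implied by "large $k$", may depend on $f$, $K$ and $a$. They do not depend on the earlier history of the algorithm.

**Lemma 3.2.** *There are $\bar\mu>0$ and finitely many maps $\xi:(0,\bar\mu)\to\operatorname{int}K$, called branches, whose values at each $\mu$ are distinct and form the set*

$$Z_\mu=\{x\in\operatorname{int}K: G(x,\mu)=0,\ \lambda(x,\mu)>0\}.$$

*For each branch there are an integer $q\ge1$ and a number $\alpha\ge0$ such that*

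$$\xi(\mu)=\sum_{j\ge0}c_j\mu^{j/q}\ \text{ on }(0,\bar\mu),\qquad\lambda(\xi(\mu),\mu)\asymp\mu^\alpha\ \text{ as }\mu\to0. \tag{3.2}$$

*Proof.* By the inverse function theorem, each $Z_\mu$ is discrete. These sets are the fibers of a tame set, so their cardinalities are bounded by T2. For each $j$ the set $\{\mu:|Z_\mu|=j\}$ is tame. Hence $|Z_\mu|$ is constant on some interval $(0,\bar\mu)$.

Listing the points of $Z_\mu$ in lexicographic order defines finitely many bounded tame maps, possibly none. Apply T3 to their components and to the positive bounded functions $\lambda(\xi(\mu),\mu)$, and reduce $\bar\mu$. □

We always take the least possible $q$ in (3.2), and we call $q$ and $\alpha$ the *exponents* of the branch. The next lemma shows that a regular point is close to a branch and that the samples are accurate.

**Lemma 3.3.** *Let $k\in\mathcal R$ be large. There is a branch $\xi$ such that, for each $\nu\in[\mu_k-\delta_k^3,\mu_k]$, the point $\xi(\nu)$ is the only zero of $G(\cdot,\nu)$ in the ball $\|y-x_k\|\le\delta_k^2$. Moreover, for every $m$ and $0\le i\le m$,*

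$$\delta_k\asymp\mu_k^{1+\alpha},\qquad\|y_i-\xi(\nu_i)\|\le\delta_k^{3m+8}. \tag{3.3}$$

*Proof.* Write $\mu=\mu_k$ and $\delta=\delta_k$, and assume that $2(1+L)\mu\le1$ and $\mu<\bar\mu$. Note that $\delta\le\mu\lambda_k$ and $\delta\le\mu\le\frac14$. Let $B\subset\operatorname{int}K$ be the ball in the statement, and put $T_\nu(y)=y-H_k^{-1}G(y,\nu)$. For $y\in B$,

$$\|H(y,\nu)-H_k\|\le L(\delta^2+\delta^3)\le2L\mu\,\delta\lambda_k\le\delta\lambda_k. \tag{3.4}$$

Hence the Jacobian of $T_\nu$ has norm at most $\delta$ on $B$. By (2.2),

$$\|T_\nu(x_k)-x_k\|\le\frac{(1+L)\delta^3}{\lambda_k}\le(1+L)\mu\delta^2\le\frac{\delta^2}2.$$

So $T_\nu$ is a contraction of $B$ into itself. Its unique fixed point $y(\nu)$ depends continuously on $\nu$. After $3m+6$ steps from $x_k$, the error is at most $\delta^{3m+6}\delta^2$.

By (3.4), $\lambda(y(\nu),\nu)$ lies between $(1-\delta)\lambda_k$ and $(1+\delta)\lambda_k$. In particular, $y(\nu)\in Z_\nu$. The finitely many sets $\{\nu:y(\nu)=\xi(\nu)\}$, one for each branch, are closed and disjoint, and they cover an interval. One of them is therefore the whole interval. For that branch, (3.2) gives $\lambda_k\asymp\mu^\alpha$, and so $\delta\asymp\mu^{1+\alpha}$. □

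We say that $x_k$ is *attached* to this branch. The following lemma is the key to the method. It shows that the retrospective ratio bounds the error of the trial point even when $r$ is wrong.

**Lemma 3.4.** *Fix $m$ and $r$. There is $C>0$ such that, for large $k\in\mathcal R$ with $x_k$ attached to $\xi$,*

$$\|z_k(m,r)-\xi(\mu_{k+1})\|\le C\big(\widetilde\rho_k(m,r)+\delta_k^8\big). \tag{3.5}$$

*If $r$ equals the exponent $q$ of $\xi$, then also*

$$\widetilde\rho_k(m,q)\le C\big(\mu_k^{m/q}+\delta_k^8\big). \tag{3.6}$$

*Proof.* There are finitely many branches, so we may fix $\xi$. Write $\mu=\mu_k$ and $\delta=\delta_k$.

The derivative of $t^{1/r}$ is at least $1/r$ on $(0,1]$. Hence $|u_i-u_l|\ge\delta^3/(mr)$ for $i\ne l$. We have

$$\widetilde\rho_k=\Big\|\sum_{i=0}^m y_i\prod_{\substack{0\le l\le m\\ l\ne i}}\frac1{u_i-u_l}\Big\|,\qquad z_k=\sum_{i=1}^my_i\prod_{\substack{1\le l\le m\\ l\ne i}}\frac{\mu^{1/r}-u_l}{u_i-u_l}.$$

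By (3.3), replacing each $y_i$ by $\xi(\nu_i)$ changes both quantities by $O(\delta^8)$. It therefore suffices to treat the exact samples $y_i=\xi(\mu u_i^r)$.

The terms of (3.2) with $jr/q\in\{0,1,\dots,m-1\}$ contribute to $\xi(\mu u^r)$ a polynomial in $u$ of degree less than $m$. The model reproduces this polynomial exactly. These terms thus affect neither $\widetilde\rho_k$ nor $z_k-\xi(\mu^2)$.

Let $w$ be the sum of the remaining terms. If $w=0$, both quantities vanish. Otherwise

$$w(\nu)=\nu^eV(\nu^{1/q}),$$

where $e>0$, $V$ is analytic near $0$, $V(0)=c\ne0$, and

$$s:=er\notin\{0,1,\dots,m-1\}. \tag{3.7}$$

Consider the rescaled remainder

$$W_\mu(u)=\mu^{-e}w(\mu u^r)=u^sV(\mu^{1/q}u^{r/q}).$$

As $\mu\to0$, it stays bounded on $[0,1]$ and converges to $cu^s$ in $C^m[\frac12,1]$. All nodes $u_i$ lie in $[1-\mu^2,1]$. Apply the mean value theorem for divided differences to each component. It shows that every divided difference of $W_\mu$ of order $l\le m$ at these nodes tends to $\binom sl c$, uniformly in the nodes. In particular,

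$$\mu^{-e}\widetilde\rho_k\longrightarrow\Big|\binom sm\Big|\,\|c\|, \tag{3.8}$$

and this limit is positive by (3.7).

By Newton's formula, the polynomial interpolating $W_\mu$ at $u_1,\dots,u_m$ stays bounded on $[0,1]$. Evaluating it and $W_\mu$ at $u=\mu^{1/r}$ gives

$$\|z_k-\xi(\mu^2)\|=O(\mu^e).$$

Together with (3.8), this proves (3.5). If $r=q$, the reproduced terms are those with $j<m$. Then $e\ge m/q$, and (3.8) gives (3.6). □

We can now show that a single late regular iteration keeps the algorithm on one branch permanently.

**Lemma 3.5.** *There is an index $k(a)$ with the following property. Let $k\ge k(a)$ be a regular iteration with center $a$. Let $x_k$ be attached to a branch $\xi$ with exponents $q,\alpha$, and let $M$ be the least power of two exceeding $7q(1+\alpha)$. Then:*

(i) *Step 2 finds a pair with $m\le M$, and Step 3 accepts $z_k$;*

(ii) *$x_{k+1}=z_k$, and this point is regular and attached to $\xi$.*

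*Consequently all later iterations are regular, with the same center and the same branch.*

*Proof.* Write $\mu=\mu_k$ and $\delta=\delta_k$, and let $k\ge M$ be large. Since $M/q>7(1+\alpha)$, (3.3) gives $\mu^{M/q}=o(\delta^7)$. By (3.6), the pair $(M,q)$ satisfies (2.7). As $q\le M$, Step 2 stops at this pair or earlier. Only finitely many pairs are involved, so (3.5) and (2.7) yield

$$\|z_k-\xi(\mu^2)\|=O(\delta^7). \tag{3.9}$$

We have $\|x_k-\xi(\mu)\|\le\delta^2$, and $\xi$ has a limit at $0$. Hence $z_k$ is within distance one of $x_k$, and so $z_k\in K$.

For $\nu\in[\mu^2,\mu]$ we have $\|G(\xi(\nu),0)\|\le L\nu\le\theta$. Since $G(\xi(\nu),\nu)=0$, property P2 gives

$$\frac d{d\nu}\varphi(\xi(\nu),\nu)=\partial_\mu\varphi(\xi(\nu),\nu)\ge\theta.$$

Using P1, (3.9) and $\delta\le\mu$, we obtain

$$\varphi(z_k,\mu^2)\le\varphi(x_k,\mu)-\theta(\mu-\mu^2)+O(\mu^2)\le f_{sup}.$$

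This proves (i).

By (3.2), $\lambda(\xi(\mu^2),\mu^2)\asymp\mu^{2\alpha}$. By (3.9), replacing $\xi(\mu^2)$ by $z_k$ changes this eigenvalue by $O(\delta^7)=o(\mu^{2\alpha})$. Thus $\lambda(z_k,\mu^2)>0$ and

$$\delta_+:=\mu^2\min\{1,\lambda(z_k,\mu^2)\}\asymp\mu^{2+2\alpha}\asymp\delta^2.$$

For large $k$, (3.9) now gives

$$\|G(z_k,\mu^2)\|\le\delta_+^3,\qquad\|z_k-\xi(\mu^2)\|\le\delta_+^2.$$

The first inequality says that $z_k$ is regular at iteration $k+1$, so Step 1 stops at once with $x_{k+1}=z_k$. The second inequality and the uniqueness in Lemma 3.3 show that $x_{k+1}$ is attached to $\xi$.

One threshold $k(a)$ serves all the finitely many branches. The last assertion follows by induction. □

It remains to show that a late regular iteration does occur.

**Lemma 3.6.** *All but finitely many iterations are regular.*

*Proof.* For $a\in A$ and $0<\mu<1$, let

$$\sigma_a(\mu)=\min_{x\in K}\big(\|G(x,\mu)\|+|\lambda(x,\mu)|\big).$$

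This is a bounded tame function of $(a,\mu)$. Call $a$ *good* if $\sigma_a(\mu)>0$ for all small $\mu>0$. In that case T3 gives a number $\beta$ such that $\sigma_a(\mu)\ge\mu^\beta$ for small $\mu$. Test (2.3) then fails on $K$ for large $k$. So every sufficiently late iteration with a given good center is regular.

We claim that $\{a_j\}$ contains a good admissible point. If $\sigma_a(\mu)=0$, then $a$ is a critical value of $\Psi_\mu$, by P3. For each $\mu$, such points $a$ form a null set, by Sard's theorem for $C^1$ maps from $\mathbb R^n$ to $\mathbb R^n$. By Fubini's theorem, for almost every $a$ the set $\{\mu:\sigma_a(\mu)=0\}$ is null. It is then finite, by T2. Hence almost every $a$ is good.

The set of good points is tame. Its intersection with a small ball of admissible points about $x_0$ has positive measure, and so has an interior point. Since $\{a_j\}$ is dense, the claim follows. Let $\hat a$ be a good admissible term.

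Suppose now that infinitely many iterations are not regular. We first show that Step 4 advances infinitely often. Otherwise there is a final center $a$. By (3.1), P1 and P2, for large $k$ and every $a'\in A$,

$$\varphi_{a'}(x_k,\mu_k^2)\le\varphi(x_k,0)+L\mu_k^2\le\varphi(x_k,0)+\theta\mu_k\le\varphi_a(x_k,\mu_k)\le f_{sup}.$$

So Step 4 would advance again, a contradiction.

Since $\hat a$ recurs infinitely often in $\{a_j\}$, it is the center at arbitrarily late iterations. Some such iteration $k\ge k(\hat a)$ is regular. By Lemma 3.5, all later iterations are regular, contrary to our supposition. □

We are ready to prove the main result.

**Theorem 3.7.** *Let A1–A3 hold, and let Algorithm 2.2 be run in exact arithmetic.*

(i) *The sequence $\{x_k\}$ converges to a second-order critical point $x^*$ with $f(x^*)\le f(x_0)$. The limits*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|g(x_{k+1})\|}{\|g(x_k)\|^2}$$

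*exist and are finite.*

(ii) *All sufficiently late iterates are attached to one branch, with exponents $q,\alpha$. Each sufficiently late iteration evaluates $f$ once, $\nabla^2f$ once, and $g$ at most*

$$N=1400\,q^2(1+\alpha)^2$$

*times. It needs the least eigenvalue and one factorization of the single matrix $H_k$.*

(iii) *As $\varepsilon\to0$, an iterate with $\|x_k-x^*\|\le\varepsilon$ and $\|g(x_k)\|\le\varepsilon$ is obtained with at most $\log_2\log_2(1/\varepsilon)+O(1)$ evaluations each of $f$ and $\nabla^2f$, and at most $N\log_2\log_2(1/\varepsilon)+O(1)$ evaluations of $g$. The terms $O(1)$ depend on $f$, $x_0$ and $\{a_j\}$.*

*Proof.* By Lemma 3.6 the center is eventually a fixed admissible point $a$. By Lemma 3.5 the late iterates are attached to one branch $\xi$. Hence

$$x_k=\xi(\mu_k)+O(\mu_k^2)\longrightarrow x^*:=c_0. \tag{3.10}$$

By Lemma 3.1, $x^*$ is second-order critical and lies in $\Omega$. Since $g(a)\ne0$, we have $x^*\ne a$.

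The equation $g(\xi(\mu))=\mu(a-\xi(\mu))$ gives $\|g(\xi(\mu))\|\asymp\mu$. Also $\|g(\xi(\mu))\|\le L\|\xi(\mu)-x^*\|$. So the series (3.2) has a first nonconstant term $c\mu^\tau$, and $0<\tau\le1$. From (3.10) and (2.2),

$$\|x_k-x^*\|=(\|c\|+o(1))\mu_k^\tau,\qquad\|g(x_k)\|=(\|x^*-a\|+o(1))\mu_k. \tag{3.11}$$

The two limits in (i) are therefore $1/\|c\|$ and $1/\|x^*-a\|$.

In a late iteration, Step 1 evaluates $g$ and $\nabla^2f$ once, and Step 3 evaluates $f$ once. All linear systems in Step 2 have the matrix $H_k$. The integer $M$ of Lemma 3.5 satisfies $8\le M\le14q(1+\alpha)$. The number of gradients is thus at most

$$1+\sum_{m=1,2,4,\dots,M}(m+1)(3m+6)\le4M^2+21M\le7M^2\le N.$$

This proves (ii).

The earlier iterations have a finite total cost, by Lemma 3.1. Part (iii) now follows from (3.11) and $\mu_k=2^{-2^k}$. □

The exponents can be bounded in advance in two important cases.

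**Corollary 3.8.** *Let A1–A3 hold.*

(i) *If $f$ is convex, the center is always $x_0$, the limit $x^*$ is the minimizer of $f$ nearest to $x_0$, and $\alpha\le1$.*

(ii) *If $f$ is a polynomial of degree $d\ge3$, then $q(1+\alpha)\le n(d-1)^{n+1}$.*

*Proof.* (i) Convexity gives $\lambda(x,\mu)\ge\mu$. Hence $\alpha\le1$. Moreover, (2.3) can hold only when $G=0$, and then (2.2) holds too. So the center never changes.

The point $\xi(\mu)$ minimizes $\varphi(\cdot,\mu)$. Comparing it with any minimizer $\bar x$ of $f$ gives $\|\xi(\mu)-x_0\|\le\|\bar x-x_0\|$. Now let $\mu\to0$.

(ii) Write $\xi(\mu)=X(\mu^{1/q})$ with $X$ analytic. Since $q$ is minimal, the map $t\mapsto(X(t),t^q)$ is injective for small complex $t$. It parametrizes a local branch of an irreducible component of $\{G=0\}\subset\mathbb C^{n+1}$. This component is a curve, because $\det H$ does not vanish identically on the branch. By Bézout's inequality, its degree is at most $(d-1)^n$.

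The polynomial $\mu\det H$ has degree at most $1+n(d-2)\le n(d-1)$. By Bézout's theorem, it vanishes along the branch to order at most $n(d-1)^{n+1}$ in $t$. On the other hand, $\det H(\xi(\mu),\mu)=O(\mu^\alpha)$, so this order is at least $q(1+\alpha)$. □

**Remark 3.9.** The number $N$ need not grow with the dimension or with the rank deficiency. Take $f(x)=\sum_{i=1}^nx_i^{2b}$ with an integer $b\ge2$. The Hessian vanishes at the solution, which is a zero of $g$ of multiplicity $(2b-1)^n$. The path satisfies $2b\,\xi_i^{2b-1}=\mu(a_i-\xi_i)$, where subscripts denote components. So each $\xi_i$ is analytic in $\mu^{1/(2b-1)}$. Thus $q\le2b-1$, $\alpha\le1$ and $N=O(b^2)$ for every $n$.

## 4 An Extension and a Limitation

### 4.1 Constrained problems

The treatment of constraints was proposed as future work in [3]. Consider

$$\min f(x)\quad\text{subject to}\quad h_i(x)=0\ (i\in\mathcal E),\qquad h_i(x)\le0\ (i\in\mathcal I), \tag{4.1}$$

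with finitely many constraints. We may assume that $f>0$. Indeed, replacing $f$ by $e^f$ preserves A1, A3, convexity, the minimizers and the Fritz John points. Define

$$P(x)=\sum_{i\in\mathcal E}h_i(x)^2+\sum_{i\in\mathcal I}\max\{0,h_i(x)\}^3,$$

$$\varphi_a(x,\mu)=P(x)+\mu f(x)+\frac{\mu^2}2\|x-a\|^2. \tag{4.2}$$

We run Algorithm 2.2 with (4.2) in place of (2.1). The starting point is now arbitrary, and every point of $A$ is admissible.

**Theorem 4.1.** *Let $f>0$ and all $h_i$ satisfy A1 and A3, and let $\{x:P(x)\le f_{sup}\}$ be bounded. In exact arithmetic, $\{x_k\}$ converges R-quadratically to a point $x^*$. The cost bounds of Theorem 3.7(ii) hold for evaluations of $\varphi$, $G$ and $H$. Moreover:*

(i) *$x^*$ is either a Fritz John point of (4.1) or an infeasible critical point of $P$;*

(ii) *if (4.1) is feasible, $f$ and the inequality constraints are convex, and the equality constraints are affine, then $x^*$ is a global solution.*

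*Proof.* The function $P$ satisfies A1 and A3, and $\Omega=\{P\le f_{sup}\}$ is compact. Property P1 holds because $f>0$. Property P2 holds with $\theta=\min_Kf$. Property P3 holds with $\kappa_\mu=\mu^2$ and $\Psi_\mu(x)=x+(\nabla P(x)+\mu g(x))/\mu^2$.

Lemmas 3.1–3.6 therefore apply. As before, they give the cost bounds and (3.10). Hence $\|x_k-x^*\|=O(\mu_k^{1/q})$, which is R-quadratic convergence. By (3.1), $\nabla P(x^*)=0$.

Suppose that $x^*$ is feasible. Put $\pi_{k,i}=2h_i(x_k)/\mu_k$ for $i\in\mathcal E$, and $\pi_{k,i}=3\max\{0,h_i(x_k)\}^2/\mu_k$ for $i\in\mathcal I$. By (2.2),

$$g(x_k)+\sum_i\pi_{k,i}\nabla h_i(x_k)=\frac{G(x_k,\mu_k)}{\mu_k}-\mu_k(x_k-a)=O(\mu_k).$$

The inequality multipliers are nonnegative, and those of constraints inactive at $x^*$ vanish for large $k$. Divide by $\|(1,\pi_k)\|$ and pass to a convergent subsequence. This gives the Fritz John conditions and proves (i).

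In case (ii), $\varphi(\cdot,\mu)$ is convex, so $\xi(\mu)$ minimizes it. For every feasible $\bar x$,

$$P(\xi(\mu))+\mu f(\xi(\mu))\le\mu f(\bar x)+\frac{\mu^2}2\|\bar x-a\|^2.$$

Letting $\mu\to0$ gives $P(x^*)=0$. Dropping $P\ge0$ and dividing by $\mu$ before taking the limit gives $f(x^*)\le f(\bar x)$. □

The theorem uses no constraint qualification, strict complementarity or second-order sufficiency. Lagrange multipliers need not exist at $x^*$.

### 4.2 The Łojasiewicz inequality is not enough

In convergence analysis, analyticity is usually used only through the Łojasiewicz inequality. The next result shows that this inequality could not replace A3, whatever deterministic method were used. Its proof adapts the classical adversary argument for bisection; compare [21].

**Proposition 4.2.** *Consider any deterministic method that chooses points $t_0,t_1,\ldots\in\mathbb R$ using the values of $f$ and of any of its derivatives at earlier points. There is a coercive $C^3$ function $f\ge0$ with a unique critical point $x^*$ such that $f(x^*)=0$, $f$ is $C^\infty$ away from $x^*$, $|f'|\ge2f^{3/4}$, and*

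$$|t_k-x^*|\ge16^{-k-1}\qquad\text{for all }k.$$

*Proof.* Choose a $C^\infty$ function $\psi$ with support in $[-1,1]$, equal to one on $[-\frac12,\frac12]$, and with $|\psi'|\le4$. Put $\ell_k=16^{-k}$, $b_0=0$ and $v_0(x)=x$.

We construct functions $v_k$ and intervals $I_k=[b_k-\ell_k,b_k+\ell_k]$ such that $v_k(x)=x-b_k$ on $I_k$ and $t_0,\dots,t_{k-1}\notin I_k$. Let $t_k$ be the next point chosen by the method on the function $v_k^4$. Choose $s_k=\pm1$ so that $b_{k+1}=b_k+s_k\ell_k/8$ satisfies

$$|t_k-b_{k+1}|\ge\ell_k/8=2\ell_{k+1}.$$

Then set

$$v_{k+1}(x)=v_k(x)-\frac{s_k\ell_k}8\,\psi\Big(\frac{x-b_k}{\ell_k}\Big).$$

The interval $I_{k+1}$ lies in the middle half of $I_k$, so the required properties persist. The data at $t_0,\dots,t_{k-1}$ are unchanged.

Let $x^*=\lim b_k$, $v=\lim v_k$ and $f=v^4$. The convergence of $v_k$ is uniform, and $v(x^*)=0$. On $f$ the method generates the points $t_k$. Since $x^*\in I_{k+1}$, we have $|t_k-x^*|\ge\ell_{k+1}$.

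The derivatives of the successive corrections have disjoint supports. So, away from $x^*$, we have $\frac12\le v'\le\frac32$ and $v^{(j)}(x)=O(|x-x^*|^{1-j})$. It follows that $f^{(j)}(x)=O(|x-x^*|^{4-j})$, and hence $f\in C^3$. Finally, $|v(x)|\ge\frac12|x-x^*|$ and $|f'|=4|v|^3v'\ge2f^{3/4}$ away from $x^*$. These give the remaining claims. □

## 5 Conclusions

We have combined a trust-region correction with a curve model that is selected by a retrospective ratio. For every real analytic objective function and every noncritical starting point with a bounded level set, the method converges Q-quadratically to a second-order critical point, however degenerate that point is. Each late iteration uses one Hessian and a bounded number of gradients. Under a similar boundedness assumption, the method also converges R-quadratically on analytic constrained problems without a constraint qualification.

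These results are asymptotic. We have not bounded the work done before the quadratic phase, and we report no numerical experiments. The samples are closely spaced, and the analysis needs them to accuracy $O(\delta_k^{3m+8})$. This is a bounded multiple of the number of correct digits in $x_k$, but an implementation would need multiple precision. It remains open to find a variant suited to fixed precision and to determine the best dependence of the cost on $q$ and $\alpha$.
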